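# Closed-Form Convergence Bounds for the GPMHSS Method That Are Worst-Case Sharp up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized preconditioned MHSS (GPMHSS) method is considered for $(W+iT)x=b$. Here $W$ and the two preconditioners are real symmetric positive definite, $T$ is real symmetric positive semidefinite, and no commutativity is assumed. Li, Liang, and Wu bounded the spectral radius $\rho$ of the iteration matrix by a product $\kappa\delta_1\delta_2$, in which $\kappa$ measures the mismatch of the preconditioners. We define an explicit number $\sigma\le\delta_1\delta_2$ from the two iteration parameters and six extreme eigenvalues. We prove that $\rho\le\min\{\kappa,4/3\}\sigma$, and that $1-\rho\ge(1-\sigma)/1000$ whenever $\sigma<1$. A diagonal problem with the same six eigenvalues has $\rho=\sigma$. Thus these eigenvalues determine the worst-case convergence factor and rate, in closed form, up to absolute constants.

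## 1. Introduction

We are concerned with the complex symmetric linear system

$$Ax=b,\qquad A=W+iT,\qquad x,b\in\mathbb C^n, \tag{1}$$

where $W\in\mathbb R^{n\times n}$ is symmetric positive definite and $T\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. Such systems occur, for instance, in structural dynamics and optical tomography; see [1, 2].

Starting from the Hermitian and skew-Hermitian splitting (HSS) method [3], Bai, Benzi, and Chen developed the modified HSS (MHSS) method [2] and its preconditioned form [4]. Li, Liang, and Wu [1] allowed each half step its own parameter and preconditioner.

*The GPMHSS Method.* Fix $\alpha\ge0$, $\beta>0$, and real symmetric positive definite matrices $P_1,P_2$. From any $x^{(0)}\in\mathbb C^n$, compute

$$\begin{aligned}(\alpha P_1+W)x^{(k+1/2)}&=(\alpha P_1-iT)x^{(k)}+b,\\ (\beta P_2+T)x^{(k+1)}&=(\beta P_2+iW)x^{(k+1/2)}-ib.\end{aligned} \tag{2}$$

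The iteration matrix is

$$M_{\alpha,\beta}=(\beta P_2+T)^{-1}(\beta P_2+iW)(\alpha P_1+W)^{-1}(\alpha P_1-iT).$$

Let $\gamma$, $\lambda$, and $\mu$ denote eigenvalues of $P_1^{-1}P_2$, $P_1^{-1}W$, and $P_2^{-1}T$, respectively, and put $\kappa=\sqrt{\gamma_{\max}/\gamma_{\min}}$. The main result of [1] (Theorem 2 there) is

$$\rho(M_{\alpha,\beta})\le\delta=\kappa\delta_1\delta_2, \tag{3}$$

where

$$\delta_1=\frac{\beta\max|\gamma-1|+|\beta-\alpha|}{\alpha+\lambda_{\min}}+\max\frac{\sqrt{\alpha^2+\lambda^2}}{\alpha+\lambda},\qquad \delta_2=\frac{\alpha\max|\gamma^{-1}-1|+|\beta-\alpha|}{\beta+\mu_{\min}}+1.$$

Since $\delta_1\delta_2\ge1/\sqrt2$, this bound cannot prove convergence for any parameters once $\gamma_{\max}\ge2\gamma_{\min}$.

More is known under additional structure. When $P_1=P_2$, the two factors of the iteration are normal in a common inner product, and one can multiply their norms. This is the setting of [4] and of the two-parameter, lopsided, and accelerated variants in [5–7]. In the CRI method [8], where $P_1=T$ and $P_2=W$, all four matrices are simultaneously diagonalizable by congruence. An upper bound for a generalized preconditioned HSS iteration appears in [9], and tight contraction factors for operator splitting in a single metric are obtained in [10]. For (2) with unrelated $P_1$ and $P_2$, we know of no published improvement of (3).

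In this paper, the analysis is based on

$$\sigma=\max\ \frac{\sqrt{\beta^2\gamma^2+\lambda^2}}{\alpha+\lambda}\cdot\frac{\sqrt{\alpha^2\gamma^{-2}+\mu^2}}{\beta+\mu}, \tag{4}$$

where the maximum is over the eight triples with $\gamma\in\{\gamma_{\min},\gamma_{\max}\}$, $\lambda\in\{\lambda_{\min},\lambda_{\max}\}$, and $\mu\in\{\mu_{\min},\mu_{\max}\}$. For fixed $\alpha,\beta$, let $\rho_*$ be the supremum of $\rho(M_{\alpha,\beta})$ over all problems, of any order, with these six extreme eigenvalues. Under the assumptions of (1) and (2) alone, we prove

$$\sigma\le\rho_*\le\min\{\kappa,\tfrac43\}\,\sigma\le\delta,\qquad \frac{1-\sigma}{1000}\le1-\rho_*\le1-\sigma\quad\text{if }\sigma<1. \tag{5}$$

The proofs enclose spectral intervals in suitably chosen disks. This device goes back to Wielandt [11] and corresponds to the scalings for real uncertainty in robust control [12]. The main work is to find disks that serve for all eigenvalues $\gamma$ at once.

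Section 2 proves the bound on the spectral radius, and Section 3 proves the bound on the rate. Section 4 gives examples, and Section 5 concludes.

## 2. Convergence Analysis for the GPMHSS Method

For numbers $f,h$ and $q>0$, write $f'=1-f$, $h'=1-h$, and $p=1/q$. Define

$$\phi(f,q)=q^{1/2}f+iq^{-1/2}f',$$

$$\zeta(f,h,q)=-i\phi(f,q)\phi(h,q)=1-fh-f'h'+i(pf'h'-qfh). \tag{6}$$

For real symmetric matrices $\Gamma,F,H$ with $\Gamma$ positive definite, put

$$\Phi(F)=\Gamma^{1/2}F+i\Gamma^{-1/2}(I-F),\qquad N=-i\Phi(F)\Phi(H).$$

Two lemmas are needed.

**Lemma 1.** *If $\alpha>0$, then $M_{\alpha,\beta}$ is similar to a matrix $N$ in which $\Gamma$, $F$, and $H$ have the eigenvalues $\beta\gamma/\alpha$, $\alpha/(\alpha+\lambda)$, and $\mu/(\beta+\mu)$, respectively.*

*Proof.* Congruence by $(\alpha P_1)^{-1/2}$ turns $\alpha P_1,\beta P_2,W,T$ into $I,\Gamma,W_0,T_0$. Put $T_1=\Gamma^{-1/2}T_0\Gamma^{-1/2}$, $F=(I+W_0)^{-1}$, and $H=T_1(I+T_1)^{-1}$. Then $M_{\alpha,\beta}$ is similar to the product of

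$$(\Gamma+iW_0)(I+W_0)^{-1}=\Gamma^{1/2}\Phi(F)\quad\text{and}\quad(I-iT_0)(\Gamma+T_0)^{-1}=-i\Phi(H)\Gamma^{-1/2}.\qquad\square$$

From now on, $F,H,\Gamma$ are any real symmetric matrices with spectra in

$$[f_1,f_2]\subset[0,1],\qquad[h_1,h_2]\subset[0,1],\qquad[q_1,q_2]\subset(0,\infty),$$

and $\sigma$ is the maximum of $|\zeta|$ on this box. The function $\zeta$ is affine in $f$ and in $h$. As a function of $q$, it has constant real part and nonincreasing imaginary part. Hence the maximum occurs at a vertex, and it equals (4) for the intervals given by Lemma 1.

We assume $f_1<f_2$ and $h_1<h_2$. The theorems extend to degenerate intervals by enlarging them and passing to the limit.

Take two disks, with centers $c_1,c_2$ and radii $\varrho_1,\varrho_2$, whose boundaries pass through $f_1,f_2$ and through $h_1,h_2$, respectively. Put

$$o_j=\phi(c_j,q),\qquad r_j=\varrho_j\sqrt{p+q},\qquad\pi_j=|o_j|^2-r_j^2,\qquad\pi_j^-=\max\{-\pi_j,0\}.$$

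Since $|o_j|^2=q|c_j|^2+p|1-c_j|^2+2\operatorname{Im}c_j$, we have

$$\pi_1=qf_1f_2+pf_1'f_2'+2\operatorname{Im}c_1,\qquad\pi_2=qh_1h_2+ph_1'h_2'+2\operatorname{Im}c_2. \tag{7}$$

**Lemma 2.** *Let $|z|=R>0$. Suppose that, for every $q\in[q_1,q_2]$,*

$$E:=R^2+\pi_1\pi_2-2\operatorname{Re}\big(\bar z\,\zeta(c_1,c_2,q)\big)-2Rr_1r_2>0,\qquad\pi_1^-\pi_2^-\le R^2. \tag{8}$$

*Then $z$ is not an eigenvalue of $N$. In particular,*

$$\rho(N)\le\max_{q\in[q_1,q_2]}(|o_1|+r_1)(|o_2|+r_2). \tag{9}$$

*Proof.* Let $w=iz$ and $J=\Gamma^{1/2}-i\Gamma^{-1/2}$. If $z$ is an eigenvalue, there is $(u,v)\ne0$ with $wJv=\Phi(F)Ju$ and $Ju=\Phi(H)Jv$. Since $\Phi(F)=\phi(c_1,\Gamma)+J(F-c_1I)$, and similarly for $H$,

$$wv-\phi(c_1,\Gamma)u=(F-c_1I)Ju,\qquad u-\phi(c_2,\Gamma)v=(H-c_2I)Jv.$$

With $m=R\varrho_1/\varrho_2$, it follows that

$$\|wv-\phi(c_1,\Gamma)u\|^2-\varrho_1^2\|Ju\|^2+m\big(\|u-\phi(c_2,\Gamma)v\|^2-\varrho_2^2\|Jv\|^2\big)\le0.$$

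In an orthonormal eigenbasis of $\Gamma$, the left side is a sum of Hermitian forms with matrices

$$\begin{pmatrix}\pi_1+m&-(\bar o_1w+mo_2)\\-(o_1\bar w+m\bar o_2)&R^2+m\pi_2\end{pmatrix}.$$

Each determinant equals $mE>0$. Two negative diagonal entries would give $\pi_1^-\pi_2^->R^2$. So every matrix is positive definite, a contradiction.

If $R$ exceeds the right side of (9), then $\pi_1^-\pi_2^-\le r_1^2r_2^2\le R^2$ and

$$E\ge\big[R-(|o_1|+r_1)(|o_2|+r_2)\big]\big[R-(|o_1|-r_1)(|o_2|-r_2)\big]>0.\qquad\square$$

The following disks will be used twice. For $a>0$, put

$$K=1+a^2,\qquad c=\frac{1-ia}{K},\qquad\text{so that}\quad a|\phi(t,a)|^2=K|t-c|^2\quad(t\in\mathbb C).$$

Suppose that $f_1+f_2\le2/K$. The *tangent disk at $a$* for $[f_1,f_2]$ is given by

$$c_1=f_1+\theta_1(c-f_1),\qquad\varrho_1=\theta_1|c-f_1|,\qquad\theta_1=\frac{f_2-f_1}{2/K-2f_1}\in(0,1]. \tag{10}$$

Its boundary passes through $f_1$ and $f_2$, and it lies in the disk $|t-c|\le|f_1-c|$. The tangent disk for $[h_1,h_2]$, with ratio $\theta_2$, is defined in the same way.

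**Theorem 3.** *Let $W,P_1,P_2$ be real symmetric positive definite, let $T$ be real symmetric positive semidefinite, and let $\alpha\ge0$, $\beta>0$. Then*

$$\rho(M_{\alpha,\beta})\le\min\{\kappa,\tfrac43\}\,\sigma,\qquad\sigma\le\delta_1\delta_2,\qquad\sigma\le\rho_*.$$

*Moreover, $\rho_*=\sigma$ if $\alpha=0$, or if $\alpha=\sqrt{\lambda_{\min}\lambda_{\max}}$ and $\beta=\sqrt{\mu_{\min}\mu_{\max}}>0$.*

*Proof.* By the triangle inequality, the two factors in (4) are at most $\delta_1$ and $\delta_2$. Next, take $P_1=I$, $P_2=\operatorname{diag}(\gamma)$, $W=\operatorname{diag}(\lambda)$, and $T=\operatorname{diag}(\gamma\mu)$, with one entry for each of the eight triples. This problem has spectral radius $\sigma$, so $\rho_*\ge\sigma$.

Let $\alpha=0$. After a congruence that makes $P_2=I$, we have $W\succeq(\lambda_{\min}/\gamma_{\max})I$, and therefore

$$\rho(M_{0,\beta})\le\|\beta W^{-1}+iI\|\,\|T(\beta I+T)^{-1}\|\le\sigma.$$

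For the rest of the proof, let $\alpha>0$ and apply Lemma 1.

With $q_0=\sqrt{q_1q_2}$,

$$\Phi(F)^*\Phi(F)=F\Gamma F+(I-F)\Gamma^{-1}(I-F)\preceq\kappa\big(q_0F^2+q_0^{-1}(I-F)^2\big).$$

The same holds for $H$, so $\rho(N)\le\kappa\sigma$.

For the factor $4/3$, choose

$$c_1=\frac{e^{i\pi/6}f_1+e^{-i\pi/6}f_2}{\sqrt3},\qquad\varrho_1=\frac{f_2-f_1}{\sqrt3},$$

and choose $c_2,\varrho_2$ likewise. Put $\phi_j=\phi(f_j,q)$ and $L=\max_j|\phi_j|$. Then $\arg\phi_1-\arg\phi_2=2\vartheta\in[0,\pi/2]$ and

$$\sqrt3\,(|o_1|+r_1)=|e^{i\pi/6}\phi_1+e^{-i\pi/6}\phi_2|+|\phi_1-\phi_2|.$$

For fixed arguments, the right side is convex in $(|\phi_1|,|\phi_2|)\in[0,L]^2$. Its values at the vertices are $0$, $2L$, $2L$, and

$$2L\big(\cos(\vartheta+\pi/6)+\sin\vartheta\big)=2L\cos(\vartheta-\pi/6).$$

Thus $|o_1|+r_1\le2L/\sqrt3$. The same estimate holds for the second disk, and (9) gives $\rho(N)\le\frac43\sigma$.

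Finally, the geometric-mean parameters give $f_1+f_2=h_1+h_2=1$. Use the tangent disks at $a=\min\{q_1,1/q_2\}\le1$. Their centers have real part $1/2$, so $|o_j|+r_j$ increases with $p+q$. Since $p+q\le a+1/a$, the right side of (9) is at most

$$|\zeta(f_1,h_1,a)|=|\zeta(f_2,h_2,1/a)|\le\sigma.\qquad\square$$

We make three remarks on Theorem 3.

(i) The new bound never exceeds (3), and the unbounded factor $\kappa$ is capped at $4/3$.

(ii) The bound (3) does not involve $\mu_{\max}$. If this number is unknown, one may let it tend to infinity in (4). The inequality $\sigma\le\delta_1\delta_2$ remains true.

(iii) For $P_1=P_2$, the number $\sigma$ is the familiar product of two norms. What is new is the case of nonproportional preconditioners.

## 3. The Convergence Rate of the GPMHSS Iteration

For $3/4\le\sigma<1$, Theorem 3 does not in general prove convergence. We now cover this range by showing that a circle of radius less than one contains no eigenvalue. The first lemma treats a small region near $z=1$.

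**Lemma 4.** *Let $f_1\ge1/2$, and let $z=x+iy\ne0$ be an eigenvalue of $N$ with $y\ge0$ and $|z|^2\le x$. Then $1-x>f_2'/100$.*

*Proof.* Choose vectors with $zs=\Phi(F)r$, $r=-i\Phi(H)s$, and $\|r\|=1$. Put

$$u=(I-F)r,\qquad v=\Gamma^{1/2}Hs,\qquad e=u+izv,\qquad\nu=u^*r.$$

Then $f_2'\le\nu\le1/2$ and $\|u\|^2\le\nu/2$. Since $r+iv=\Gamma^{-1/2}(I-H)s$, we have $t:=v^*(r+iv)\ge0$. The equation $zs=\Phi(F)r$ and the definition of $t$ give

$$(1-z)r=(I-i\Gamma^{-1})e,\qquad e^*r=\nu-\bar z(\|v\|^2+it).$$

Taking the real parts of $(1-z)e^*r$ and $ze^*r$, we obtain

$$\|e\|^2=(1-x)\nu-(x-|z|^2)\|v\|^2-yt\le(1-x)\nu,$$

$$x\nu=\|e-u\|^2+\operatorname{Re}(ze^*r).$$

Suppose that $f_2'>0$ and $1-x\le f_2'/100$. Then $\|e\|\le\nu/10$, and so $x\nu\le\nu/2+3\|e\|\le0.8\nu$. This contradicts $x\ge0.995$. (For $f_2'=0$ the conclusion is asserted only in the weak form $1-x\ge0$. The lemma is used below with $f_2'>0$.) $\square$

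**Lemma 5.** *Let $\sigma<1$, $\omega=(1-\sigma)/500$, and $R=\sqrt{1-\omega}$. Then $N$ has no eigenvalue of modulus $R$.*

*Proof.* Note that $\omega\le0.002$ and $\sigma<R^2$. By (6), every point of the box satisfies

$$fh+f'h'\ge500\omega,\qquad qfh\le\sigma,\qquad pf'h'\le\sigma. \tag{11}$$

Fix $z=x+iy$ with $|z|=R$, and let $q\in[q_1,q_2]$. The disks chosen below do not depend on $q$.

*Step 1: the half-plane $x\le0$.* Take the two intervals as diameters. Then $\pi_1,\pi_2\ge0$ by (7), and $\zeta_0=\zeta(c_1,c_2,q)$ has nonnegative real part. If $\operatorname{Im}\zeta_0\ge0$, then

$$2\operatorname{Im}\zeta_0+2r_1r_2=p(f_1'h_1'+f_2'h_2')-q(f_1h_2+f_2h_1),$$

so $E\ge(R-pf_1'h_1')(R-pf_2'h_2')>0$. If $\operatorname{Im}\zeta_0<0$, the same calculation gives $E\ge(R-qf_1h_1)(R-qf_2h_2)>0$. Lemma 2 excludes $z$.

Replacing $(\Gamma,F,H)$ by $(\Gamma^{-1},I-F,I-H)$ conjugates $N$ and preserves $\sigma$. It therefore remains to consider $x,y\ge0$. With $\xi=1-x$, we then have

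$$\omega/2\le\xi\le y+\omega,\qquad|1-z|^2=2\xi-\omega\le2y+\omega^2, \tag{12}$$

$$y^2\le0.8\omega\quad\Longrightarrow\quad x\ge R^2,\ \ \xi\le\omega. \tag{13}$$

*Step 2: choice of the disks.* As $q\to0$, $|\zeta(f_1,h_1,q)|\to\infty$. Hence there is $a\in(0,q_1)$ with $\max_{j,k}|\zeta(f_j,h_k,a)|=R$. Let $(f,h)$ be a maximizing pair, and put

$$m_1=f'^2+a^2f^2,\qquad m_2=h'^2+a^2h^2,\qquad g=f'h',\qquad\ell=fh.$$

Then $m_1m_2=a^2R^2$. Since $|\zeta(f,h,q_1)|<R$, the imaginary part of $\zeta(f,h,a)$ is positive, that is, $g>a^2\ell$.

If $f'\le a^2f$, then $m_1\le a^2f$, and

$$R^2\le fm_2\le fh'^2+gh\le fh'+f'h\le\sigma,$$

which is false. Thus $f'>a^2f$, and likewise $h'>a^2h$. Equivalently, $f,h<1/K$. Maximality now forces $f=f_1$ and $h=h_1$, with $f_1+f_2\le2/K$ and $h_1+h_2\le2/K$. We use the tangent disks at $a$.

These facts also give

$$a^2R^2\le m_1\le f',\qquad a^2R^2\le m_2\le h',\qquad a^2R^2\le g\le aR\le1. \tag{14}$$

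The equation $|\zeta(f,h,a)|^2=R^2$ can be written as

$$K(g^2/a^2+\ell^2)=2(g+\ell)-\omega. \tag{15}$$

By (7) and (10),

$$\pi_1^-\pi_2^-\le(2a/K)^2\theta_1\theta_2. \tag{16}$$

*Step 3: a formula for $E$.* Put $d=1-ap\in(0,1)$. By (10), $E$ is affine in each of $\theta_1,\theta_2$. We compute its values $E_{jk}$ at $(\theta_1,\theta_2)=(j,k)\in\{0,1\}^2$.

First, $E_{00}=\eta^2$, where $\eta=|z-\zeta(f,h,q)|$. Since $\phi(c,q)=q^{1/2}d/(1+ia)$,

$$E_{10}=\Big|z-\frac{d(h'-iqh)}{1+ia}\Big|^2-\frac{(1+p^2)m_1(h'^2+q^2h^2)}K,$$

$$K^2E_{11}=K^2R^2+\prod_{j=1}^2\big(qd^2-(p+q)m_j\big)+2qd^2\big(2ax+(1-a^2)y\big)-2KaR^2(p+q).$$

Expand these using $m_1m_2=a^2R^2$ and $K-a(p+q)=d(1-aq)$. The result is $KE_{10}=dG_1$ and $K^2E_{11}=d^2G_0$, where

$$\begin{aligned}G_1={}&2ahh'(p+q)+(1+ap)\big[(1-m_1)h^2(1+q^2)-\omega\big]\\&+2h'(\xi+ay)+2qh(y-a\xi),\\ G_0={}&(1+q^2)(1-m_1)(1-m_2)-2aq|1-z|^2+(1-a^2)(2qy-\omega).\end{aligned} \tag{17}$$

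Likewise $KE_{01}=dG_2$, where $G_2$ is $G_1$ with $(h,m_1)$ replaced by $(f,m_2)$. With $b_j=1/\theta_j-1\ge0$, we obtain

$$\mathcal E:=\frac{K^2E}{\theta_1\theta_2}=K^2\eta^2b_1b_2+Kd(b_2G_1+b_1G_2)+d^2G_0. \tag{18}$$

By (14), $1-m_1\ge f$ and $1-m_2\ge h$.

*Step 4: the case $a\le1/3$.* Suppose first that $\ell+ay\ge5\omega$. Since $q>a$,

$$X:=(1+q^2)\ell+\tfrac49qy\ge\tfrac25(1+aq)(\ell+ay)\ge2\omega(1+aq).$$

From (12) and (17), $G_0\ge X-\omega-2aq\omega^2>0$. Since $2hh'+\ell h\ge\ell$, we also have

$$\begin{aligned}G_1&\ge ap(2hh'+\ell h-\omega)+2ah'y+h\big[(1+q^2)\ell+\tfrac43qy-\omega-2aq\omega\big]\\&\ge ap(\ell-\omega)+\tfrac89ay\ \ge\ ap\big(\ell+\tfrac89ay-\omega\big)>0.\end{aligned}$$

The same holds for $G_2$. Thus $E>0$. The right side of (16) is at most $0.36$, so Lemma 2 excludes $z$.

Suppose next that $\ell+ay<5\omega$. By (11), $g\ge0.99(g+\ell)$. Then (15) gives

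$$a^2\ge\frac{g^2}{2(g+\ell)}\ge245\omega.$$

Hence $y^2<0.11\omega$, and (13) applies. Interchanging $F$ and $H$ does not change the spectrum of $N$, so assume $h\le f$. Then $h\le\sqrt\ell\le0.1$ and $f'=g/h'<1/2$. It follows that $h\le2\ell<10\omega$, and (11) gives $f_2'\ge500\omega-h>490\omega$. Since $\xi\le\omega$, Lemma 4 excludes $z$.

*Step 5: estimates for $a>1/3$.* By (14), $1/3<a\le1/R$ and $K<2.003$. We have $f_2-f\le f_2f'$ and $m_1-a^2=Kf'(2/K-f-1)$. Therefore

$$f_2(1+b_1)\ge1+\frac{m_1-a^2}{Kf'^2}=1+\frac{m_1(1-m_2)-a^2\omega}{Kf'^2}\ge1+\frac{1-m_2}K-9\omega, \tag{19}$$

where we used $m_1\ge f'^2$ and $f'\ge a^2R^2$. Thus $b_1\ge f_2'+(1-m_2)/K-9\omega$, and the symmetric estimates hold for $b_2$.

Put $S=b_1+b_2$ and $B=b_1b_2$. Since $f_2'+h\ge500\omega$, $h_2'+f\ge500\omega$, and $2-m_1-m_2\ge1-a^2$, we get

$$b_1,b_2\ge240\omega,\qquad1-a^2\le1.04KS. \tag{20}$$

Multiplying (19) by its counterpart and using $f_2h_2\le\min\{1,\sigma/q\}$ gives

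$$K(1+S+B)\ge2(1-18\omega)\max\{1,q/\sigma\}. \tag{21}$$

By (16) and (20), the second condition in (8) holds. Only $\mathcal E>0$ remains to be proved.

Now $ah'\ge a^3R^2>0.036$ and $a\xi\le y+2\omega$, so $ah'+y-a\xi>0$. Hence

$$2qh(ah'+y-a\xi)\ge2ah(y-a\xi).$$

Also $h'-a^2h=Kh'-a^2\ge a^4-3\omega>0$. Substituting in (17) yields

$$G_1,G_2\ge2ay+2(a^4-3\omega)\xi-(1+ap)\omega. \tag{22}$$

*Step 6: $a>1/3$ and $y\le20\omega$.* By (13), $\xi\le\omega$, so $\eta\ge g-\omega$. Equation (15) and $K\ell\le1$ give $Kg\ge2a^2-\omega/R^2$. Therefore

$$K\eta\ge2a^2-4\omega\ge1.92a^2,\qquad K\eta^2\ge0.04.$$

By (22), $dG_j\ge-\omega$ for $j=1,2$. Since $|1-z|^2\le401\omega^2$ and $a^2-1\le\omega/R^2$, formulas (17) and (20) give

$$G_0\ge-850q\omega^2-1.04K\omega S.$$

From (20) and (21),

$$\omega S\le\frac B{120},\qquad q\omega^2\le\frac{KB}2\Big(\omega+\frac1{240}\Big)^2\le2\cdot10^{-5}KB.$$

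Consequently $\mathcal E\ge KB\,(0.04-2.04/120-0.017)>0$.

*Step 7: $a>1/3$ and $y>20\omega$.* Put

$$\tau=y/R,\qquad D=\tfrac12\big(|1-z|^2+\omega\tau\big),\qquad k=\frac{4a-1}3.$$

The number $\xi$ is a convex function of $y\in[20\omega,R]$. Checking both endpoints gives $\xi\le\tau-\omega(1-\tau)$. Since $|1-z|^2=2\xi-\omega=\xi^2+y^2$, it follows that

$$0<D\le\xi\le\tau,\qquad D\le\tau^2. \tag{23}$$

We next show that

$$G_0\ge-2(1+a)kqD. \tag{24}$$

For $a\le1$, use $2qy-\omega\ge\frac53qD$ and $4a-\frac53(1-a^2)=2(1+a)k-(1-a)^2$. For $a>1$, the inequality $a^2-1\le a\omega/R$ gives $G_0\ge-4aqD$, and $4a\le2(1+a)k$.

We also claim that

$$K(S+B)\ge\Lambda:=(1+a)qd/R^4. \tag{25}$$

Observe that $\Lambda\le(1+a)(q-a)+5\omega q$. If $q\le1-41\omega$, then (21) gives $K(S+B)\ge1-a^2-36\omega\ge\Lambda$. Otherwise, (21) and $1/\sigma\ge1+500\omega$ give

$$K(S+B)\ge2q-K+900\omega q=(1+a)(q-a)+(1-a)(q-1)+900\omega q.$$

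This is at least $\Lambda$, because $(1-a)(q-1)\ge-41\omega-\omega q$ and $q>0.9$.

By (22) and (23), both $G_1$ and $G_2$ are at least

$$G:=(2a-0.1)y+2(a^4-3\omega)D>0.$$

Insert this bound and (24) into (18). The resulting expression is nondecreasing in $b_1$ and $b_2$. We may therefore decrease these two numbers until $K(S+B)=\Lambda$. For the new values, $S>0$ and

$$\mathcal E/K\ge B\big(K\eta^2-2kDR^4d\big)+dS(G-2kD). \tag{26}$$

Since $\operatorname{Im}\zeta(f,h,q)\le pg\le ap$, we have $\eta^2\ge y^2-2apy$. Since $2kR^2\le K$, (23) gives $2kDR^4\le Ky^2$. Moreover, $KB\le KS^2/4\le S\Lambda/4$. The first term of (26) is thus at least

$$-KBap(2y-y^2)\ge-0.51\,a\,dS\,(2y-y^2).$$

Finally, use $y\ge RD$ and $y^2\ge R^2D$ to obtain

$$\begin{aligned}\frac{\mathcal E}{KdS}&\ge(0.98a-0.1)y+\big(2a^4-6\omega-2k+0.51aR^2\big)D\\&\ge\big(2a^4-1.2a+0.55\big)D.\end{aligned}$$

The quartic is smallest at $a^3=0.15$, where it equals $0.55-0.9a>0.07$. Hence $\mathcal E>0$, and Lemma 2 excludes $z$. $\square$

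The rate estimate follows from this lemma.

**Theorem 6.** *Let $W,P_1,P_2$ be real symmetric positive definite, let $T$ be real symmetric positive semidefinite, and let $\alpha\ge0$, $\beta>0$. If $\sigma<1$, then*

$$\rho(M_{\alpha,\beta})\le1-\frac{1-\sigma}{1000},\qquad\sigma\le\rho_*\le\sigma^{1/2000}.$$

*In particular, (2) converges from every initial vector, for every problem with the given six extreme eigenvalues, if and only if $\sigma<1$.*

*Proof.* Theorem 3 covers $\alpha=0$. For $\alpha>0$, replace $F$ and $H$ by

$$f_1I+t(F-f_1I),\qquad h_1I+t(H-h_1I),\qquad0\le t\le1.$$

At $t=0$, the eigenvalues of $N$ have the form $\zeta(f_1,h_1,q)$, so they lie in $|z|\le\sigma<R$. By Lemma 5, none reaches $|z|=R$ as $t$ increases. Thus $\rho(M_{\alpha,\beta})<R\le1-(1-\sigma)/1000$.

For $\sigma\ge1/2$, the power bound follows from $-\log\sigma\le2(1-\sigma)$. For $\sigma\le1/2$, it follows from $\frac43\sigma\le\sqrt\sigma$. The diagonal problem in Theorem 3 gives the lower bound and the necessity of $\sigma<1$. $\square$

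Theorem 6 has the following consequences and limitation.

(i) Every pair of preconditioners admits explicit convergent parameters, namely

$$\alpha=\beta\ge\tfrac12\max\{\lambda_{\max}/\gamma_{\min}^2,\ \gamma_{\max}^2\mu_{\max}\}.$$

Indeed, the square of the expression in (4) is then

$$\frac{\alpha^2+\lambda^2/\gamma^2}{(\alpha+\lambda)^2}\cdot\frac{\alpha^2+\gamma^2\mu^2}{(\alpha+\mu)^2}<1.$$

(ii) Parameter selection is left open in [1]. Any $(\alpha,\beta)$ that minimizes (4) achieves the best worst-case rate $-\log\rho_*$ up to an absolute factor.

(iii) Sharpness refers to the class of problems with given extreme eigenvalues. An individual problem with more structure, such as that of [8], may converge faster than $\sigma$ indicates.

## 4. Numerical Examples

All values below are evaluations of closed formulas.

**Example 7.** Let $\alpha=\beta=1$. Let the extreme values of both $\lambda$ and $\mu$ be $1/2$ and $2$, and let those of $\gamma$ be $1/\kappa$ and $\kappa$. These are geometric-mean parameters, so Theorem 3 is exact:

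$$\rho_*=\sigma=\frac{4\kappa+\kappa^{-1}}9,\qquad\delta=\frac{\kappa(2\kappa-2+\sqrt5)(2\kappa+1)}9.$$

Table 1: The bound (3) and the exact worst case in Example 7.

| $\kappa$ | 1 | 1.1 | 1.2 | 1.5 | 2 |
|---|---|---|---|---|---|
| $\delta$ | 0.745 | 0.953 | 1.195 | 2.157 | 4.707 |
| $\rho_*$ | 0.556 | 0.590 | 0.626 | 0.741 | 0.944 |

**Example 8.** For $t>1$, let $\alpha=\beta=1$, $\gamma_{\min}=t^2$, $\gamma_{\max}=t^4$, $\lambda_{\min}\ge t^3$, and $\mu_{\max}\le t^{-3}$. Then $\delta\ge t/\sqrt2$, while Theorem 3 gives $\rho(M_{1,1})\le8/(3t^2)$. As $t\to\infty$, the old bound tends to infinity and the new one tends to zero.

**Example 9.** The factor $4/3$ cannot be replaced by $1$. Let

$$\Gamma=\operatorname{diag}(4,100),\qquad F=\frac1{200}\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad U=\operatorname{diag}(1,-1),\qquad H=UFU.$$

These correspond to $\alpha=\beta=1$, $P_1=I$, $P_2=\Gamma$, $W=F^{-1}-I$, and $T=\Gamma^{1/2}H(I-H)^{-1}\Gamma^{1/2}$. Here $\sigma=0.24760625$ and $N=-i(\Phi(F)U)^2$. The eigenvalues of $\Phi(F)U$ are

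$$-0.1+0.195i\pm\sqrt{-0.07103625+0.08983i}.$$

One of them is approximately $0.0475+0.4996i$, so $\rho(M_{1,1})>0.251>\sigma$.

## 5. Conclusion

For arbitrary symmetric positive definite preconditioners, the bound (3) has been replaced by the two-sided estimates (5). Given the six extreme eigenvalues, eight scalar evaluations determine the worst-case spectral radius within a factor $4/3$. They also decide worst-case convergence exactly and, when $\sigma<1$, give the worst-case rate within an absolute factor. The constants $4/3$ and $1/1000$ are not claimed to be optimal, but Example 9 shows that neither can be replaced by $1$.
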